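# Nearly-Efficient Nearly-Fair Division with Agent-Specific Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible items that are partitioned into categories. Every agent has her own capacity in every category, utilities are additive, and all items must be allocated. Our main result is that, for goods, fairness and efficiency can be attained together up to a constant number of items, whatever the numbers of agents, items and categories. There is always a feasible allocation in which no agent envies any subset of another bundle that she could hold, once at most 21 goods are removed from that subset. The same allocation is Pareto-optimal up to an additive loss, for each agent, of 14 times her largest item value.

For mixtures of goods and chores with common capacities, we bound both the envy and the efficiency loss by a constant times the largest utility difference within a category. The proofs are existential. They round an equilibrium of a market in which the most expensive part of each bundle is not charged to the budget.

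## 1 Introduction

Consider a university that distributes donated equipment among its laboratories: microscopes, servers and freezers. Each laboratory has room for a limited number of items of each kind. The limits differ between laboratories, some of them are zero, and nothing may be left in storage. The kinds of equipment are *categories* and the limits are *capacities*. An allocation of all the items that respects the capacities is *feasible*.

We would like such an allocation to be both *fair* and *efficient*. Without capacities, additive goods always admit an allocation that is envy-free up to one good (EF1) and Pareto-optimal (PO) [9]. When all agents have the same capacities, a feasible EF1 allocation exists [6]. Shoshan, Hazon and Segal-Halevi [21] added efficiency for two agents: even with goods and chores, some PO allocation is envy-free up to one good and one chore (EF[1,1]). They asked what can be done for more agents, for matroid constraints, and for capacities that differ between agents.

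When capacities differ, even fairness alone is unresolved. The usual proofs exchange bundles along a cycle of envy, and this may now violate the capacities. Dror, Feldman and Segal-Halevi [12] let each agent compare her bundle only with what she could hold of another bundle. They obtained EF1 in this sense for two agents, for two categories, and for identical or binary utilities, and left the general case open. To our knowledge, it was not known whether *any* absolute constant number of goods suffices.

We prove that a constant suffices, and that it is compatible with nearly full efficiency. For additive goods, any number of agents and arbitrary agent-specific capacities, there is a feasible allocation with the following properties (Theorem 4.7).

1. If agent $i$ can hold a subset of agent $j$'s bundle, then she does not envy that subset after at most 21 goods are removed from it.
2. No feasible allocation, even a fractional one, raises every agent's utility by more than 14 times her largest item value.
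3. After at most seven items and seven units of capacity are withdrawn from each agent, the remaining allocation is exactly PO.

For goods and chores with common capacities, which is the model of [21], we obtain analogous bounds on the *amount* of envy for any number of agents (Corollary 4.8). For goods, the method also covers agent-specific strongly base-orderable matroids, provided that goods may stay unallocated (Theorem 4.9).

These results fall short of EF1, and they do not come with a polynomial-time algorithm. When a category has different positive capacities, our fairness notion is also weaker than the main notion of [12]; Section 3 explains the difference.

Our proof has two parts. As in [21], we maximize a weighted sum of utilities. We choose the weights so that, at the supporting prices, a fractional allocation gives the agents equal budgets. However, the seven most expensive units of each bundle are not charged. These units are a reserve: they cover their owner's rounding loss, and an envious agent can remove them.

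We then round the fractional allocation. The shared items may form many long cycles, each passing through all the agents, so ordinary rounding causes an error that grows with the number of agents. We cut the cycles using the Hobby–Rice theorem, and a dimension count shows that the cuts are spread evenly among the agents. Each agent is left with at most seven empty places, which we fill with the leftover items.

## 2 Related Work

### 2.1 Constraints

Biswas and Barman [6] combine round-robin with envy-cycle elimination to obtain EF1 under common capacities. Dror et al. [12] study agent-specific capacities. Their capped round-robin, applied to each category separately, bounds the envy by one good per category. Comparing a bundle with all feasible subsets of another bundle is standard under budget constraints; we follow the definition in [10].

### 2.2 Efficiency and Fairness

Igarashi and Meunier [17] extend the weight-based method of [21] to $n$ agents with common capacities and $k$ categories. They find a PO allocation in which any single agent can be made envy-free by reallocating at most $\min\{k+1,n\}(n-1)$ items. Cookson, Ebadian and Shah [11] obtain PO with a multiplicative $\frac12$-approximation of EF1. Kawase and Mahara [18] obtain EF1 and PO for special classes of utilities when all bundles must have equal size. These works keep efficiency exact. We relax it by an additive constant, and obtain an additive fairness bound that does not depend on $n$.

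Our market is a variant of the pseudo-market of Hylland and Zeckhauser [16]. Budish [8] obtains EF1 from approximately equal incomes, but clears the market only approximately. Without capacities, Barman and Krishnamurthy [4] round a market equilibrium along a forest of shared goods. Ignoring the most expensive part of a bundle is inspired by price-envy-freeness up to one good [5].

### 2.3 Rounding Techniques

Our rounding lemma combines known ideas. Rounding one binary digit at a time comes from discrepancy theory [19]. Necklace-splitting arguments have been used to round matchings with several linear constraints [13, 15]. Lemma 4.3 is a vector-valued relative of the theorems on fair representation by independent sets of a path [2, 3]. The recent paper [1] rounds matchings and common independent sets while limiting the loss of each color class. For our purpose, several quantities per agent must be controlled from both sides.

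**Table 1.** Guarantees under category capacities with additive utilities.

| Paper | Agents | Items | Capacities | Fairness | Efficiency |
|---|---|---|---|---|---|
| [6] | any | goods | common | EF1 | – |
| [12] | 2 | goods | agent-specific | feasible EF1 | – |
| [21] | 2 | mixed | common | EF[1,1] | PO |
| [11] | any | goods | common | $\frac12$-EF1 | PO |
| [17] | any | mixed | common | $O(n^2)$ reallocations | PO |
| **Theorem 4.7** | any | goods | agent-specific | FEF21 | 14-PO |
| **Corollary 4.8** | any | mixed | common | envy at most $21\Delta_i$ | 14-PO |

## 3 Notations

An instance consists of:

- a set $N=[n]$ of agents and a finite set $M$ of items;
- a partition of $M$ into categories $C_1,\dots,C_k$;
- integer capacities $s_{i,c}\ge 0$, with $\sum_i s_{i,c}\ge |C_c|$ for every $c$;
- additive utility functions $u_i:M\to\mathbb R$.

In a *goods instance* all utilities are non-negative. The capacities are *common* if $s_{i,c}$ does not depend on $i$.

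For $f,y\in\mathbb R^M$ we write $f(y)=\sum_o f(o)y(o)$, and for $y\ge0$ we write $|y|=\sum_o y(o)$. We identify a bundle with its indicator vector. Let
$$X_i=\{y\in[0,1]^M:\ y(C_c)\le s_{i,c}\text{ for all }c\}.$$
A bundle is *feasible for $i$* if it belongs to $X_i$. A *feasible allocation* is a partition $(A_1,\dots,A_n)$ of $M$ with $A_i\in X_i$. A *fractional allocation* is a tuple $(x_1,\dots,x_n)$ with $x_i\in X_i$ and $\sum_i x_i(o)=1$ for every item $o$.

**Definition 3.1.** An allocation $A$ of goods is *feasibly envy-free up to $r$ goods (FEF$r$)* if, for all $i,j\in N$ and every $T\subseteq A_j$ that is feasible for $i$, there is a set $G\subseteq T$ with $|G|\le r$ and $u_i(A_i)\ge u_i(T\setminus G)$.

With common capacities this is ordinary envy-freeness up to $r$ goods. The main definition of [12] requires one set $G\subseteq A_j$ that works for all $T$. The two definitions agree whenever the positive capacities within each category are equal, for example when all capacities are 0 or 1. In that case $A_j$ has a unique maximal subset that is feasible for $i$.

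Let $\Delta_i$ be the largest difference $u_i(o)-u_i(o')$ between two items of the same category, where either item may be replaced by "no item", of utility 0. In a goods instance, $\Delta_i$ is agent $i$'s largest item value. In an EF[1,1] allocation, her envy is at most $\Delta_i$.

A feasible allocation is *PO* if no feasible allocation is weakly better for all agents and strictly better for one. We use the following additive relaxation.

**Definition 3.2.** An allocation $A$ is *$r$-PO* if no fractional allocation $y$ satisfies $u_i(y_i)\ge u_i(A_i)+r\Delta_i$ for all $i$, with strict inequality for some $i$.

## 4 Finding a Nearly-Efficient and Nearly-Fair Division

Sections 4.1–4.4 concern goods instances.

### 4.1 Preprocessing

We add dummy items, of utility 0 to all agents, until $|C_c|=\sum_i s_{i,c}$ for every $c$. Every feasible or fractional allocation of the original items extends to the dummies. Deleting the dummies preserves FEF$r$ and $r$-PO.

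From now on, every feasible or fractional allocation fills all capacities exactly. In particular, agent $i$ receives a total quantity $m_i:=\sum_c s_{i,c}$.

### 4.2 Choosing Weights and Prices

Equal spending is not enough for our purpose. Suppose that three identical agents, with non-binding capacities, divide a diamond worth 2 and many equal pebbles worth 1 in total. In one equal-spending equilibrium, two agents share the diamond and the third takes all the pebbles. After the diamond is rounded, one agent has nothing, and removing a few pebbles does not end her envy. We therefore measure spending differently.

**Definition 4.1.** For prices $p\in\mathbb R^M_{\ge0}$, the *trimmed spending* of $y\in[0,1]^M$ is
$$\operatorname{tr}(y,p)=p(y)-\max\{p(b):\ 0\le b\le y,\ |b|\le 7\}.$$

Clearly $0\le \operatorname{tr}(y,p)\le p(y)$. If all prices are at most $P$, then by linear programming duality the maximum equals
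$$\min_{0\le\tau\le P}\Big(7\tau+\sum_o y(o)\max\{p(o)-\tau,0\}\Big).$$
Hence $\operatorname{tr}$ is continuous.

Given prices $p$ and a weight $w_i$, we call $\sigma_i:=w_iu_i-p$ the *surplus* function of agent $i$.

**Lemma 4.2.** *There are weights $w_i>0$, prices $p\ge0$ and a fractional allocation $x$ such that, for every agent $i$:*

*(a) $x_i$ maximizes $\sigma_i$ over $X_i$;*

*(b) $\operatorname{tr}(x_i,p)\le1$;*

*(c) if $\operatorname{tr}(x_i,p)<1$, then $w_i\,(u_i(S)-u_i(T))>1$ for all bundles $S,T$ with $u_i(S)>u_i(T)$.*

*Proof.* Choose $\varepsilon>0$ with $\varepsilon u_i(M)<1$ for all $i$. Choose $W>\varepsilon$ such that $W(u_i(S)-u_i(T))>1$ whenever $u_i(S)>u_i(T)$. Choose $P>W\max_i\Delta_i$. Consider a game with three kinds of players:

- for each $i$, one player chooses $x_i\in X_i$ to maximize $w_iu_i(x_i)-p(x_i)$;
- for each $i$, one player chooses $w_i\in[\varepsilon,W]$ to maximize $w_i(1-\operatorname{tr}(x_i,p))$;
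- for each $o$, one player chooses $p(o)\in[0,P]$ to maximize $p(o)(\sum_i x_i(o)-1)$.

The strategy sets are compact and convex. Each payoff is continuous, and affine in the player's own strategy. By Kakutani's theorem there is a pure equilibrium $(x,w,p)$. It satisfies (a). Since $X_i$ is downward closed, $x_i(o)>0$ implies $p(o)\le w_iu_i(o)$.

If $\operatorname{tr}(x_i,p)>1$, then $w_i=\varepsilon$, so $\operatorname{tr}(x_i,p)\le p(x_i)\le\varepsilon u_i(M)<1$. This contradiction proves (b). If $\operatorname{tr}(x_i,p)<1$, then $w_i=W$, which proves (c).

If $\sum_i x_i(o)>1$, then $p(o)=P$, so no agent buys $o$, a contradiction. If $\sum_i x_i(o)<1$, then $p(o)=0$. In each category, the unsold quantity equals the unused capacity, so we can hand it out to agents with unused capacity. These additions have price zero and non-negative surplus. They preserve (a) and do not change any trimmed spending. ∎

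Fix such $w,p,x$. We record three consequences of (a). First,
$$x_i(o)>0\ \Longrightarrow\ 0\le p(o)\le w_i\Delta_i\ \text{ and }\ 0\le\sigma_i(o)\le w_i\Delta_i. \tag{1}$$
Second, every fractional allocation $y$ satisfies
$$\sum_i w_iu_i(y_i)=\sum_i\sigma_i(y_i)+p(M)\le\sum_i\sigma_i(x_i)+p(M)=\sum_i w_iu_i(x_i). \tag{2}$$
Third, for $s_{i,c}>0$ let $\lambda_{i,c}=\min\{\sigma_i(o):o\in C_c,\ x_i(o)>0\}$. Shifting quantity within a category cannot increase the surplus of $x_i$. Hence, for $o\in C_c$,
$$x_i(o)>0\Rightarrow\sigma_i(o)\ge\lambda_{i,c},\qquad x_i(o)<1\Rightarrow\sigma_i(o)\le\lambda_{i,c}. \tag{3}$$

### 4.3 Rounding the Shared Items

We use the following classical result.

**Hobby–Rice theorem** [14]. *For any $D$ integrable real functions on an interval, there is a function $s$ with values in $\{-1,1\}$ and at most $D$ sign changes such that $\int sf=0$ for each of the given functions $f$.*

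**Lemma 4.3.** *Let $a_1,\dots,a_q\in\mathbb R^3$, and let $I_1,\dots,I_n$ partition $[q]$, with empty parts allowed. There are a set $U\subseteq[q]$ with no two consecutive indices, and a vector $\rho\in[0,1]^q$ with at most three nonzero entries in each $I_i$, such that for every $i$,*
$$\sum_{t\in U\cap I_i}a_t+\sum_{t\in I_i}\rho_ta_t=\frac12\sum_{t\in I_i}a_t .$$

*Proof.* By appending zero vectors, we may assume that $|I_i|\ge3$ for all $i$. Call the vectors *generic* if, for every $i$ and every $F\subseteq I_i$ with $|F|\le2$, no signed sum $\sum_{t\in I_i\setminus F}\pm a_t$ lies in the span of $\{a_t:t\in F\}$. The non-generic tuples have measure zero.

It suffices to treat generic vectors. Indeed, approximate the given vectors by generic ones, and pass to a subsequence on which $U$ and the support of $\rho$ are constant and $\rho$ converges.

For each $i$, define a function $[0,q]\to\mathbb R^3$ that equals $(-1)^ta_t$ on $(t-1,t)$ for $t\in I_i$, and is zero elsewhere. Apply the Hobby–Rice theorem to the $3n$ coordinate functions, and put
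$$\theta_t=(-1)^t\int_{t-1}^t s\ \in[-1,1].$$
Then $\sum_{t\in I_i}\theta_ta_t=0$ for every $i$.

By genericity, each $I_i$ has at least three indices with $|\theta_t|<1$. For each such index, $s$ changes sign inside $(t-1,t)$. This accounts for all $3n$ available sign changes. So each $I_i$ has exactly three such indices, and $s$ does not change sign at any integer.

Let $U=\{t:\theta_t=1\}$. If $t,t+1\in U$, then $s$ would change sign at the integer $t$. Thus $U$ has no consecutive indices. Let $\rho_t=(1+\theta_t)/2$ when $|\theta_t|<1$, and $\rho_t=0$ otherwise. The left side of the required equation is then $\sum_{t\in I_i}\frac{1+\theta_t}2a_t$, which equals the right side. ∎

The next lemma rounds a fractional allocation while tracking two linear quantities per agent. The whole error of each agent is represented by a *non-negative* vector of mass at most seven.

**Lemma 4.4.** *Let $x$ be a fractional allocation, and let $f_i,g_i\in\mathbb R^M$ for $i\in N$. There are disjoint bundles $K_i\in X_i$ and vectors $\rho_i\in\mathbb R^M_{\ge0}$ such that, for every $i$:*

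*(a) $K_i$ contains every item with $x_i(o)=1$, and both $K_i$ and $\rho_i$ are supported on items with $x_i(o)>0$;*

*(b) $|\rho_i|=m_i-|K_i|\le7$;*

*(c) $f_i(K_i)+f_i(\rho_i)=f_i(x_i)$ and $g_i(K_i)+g_i(\rho_i)=g_i(x_i)$.*

*Proof.* **Step 1: breaking the cycles.** Consider the polytope of fractional allocations $z$ that agree with $x$ wherever $x$ is 0 or 1, and satisfy $f_i(z_i)=f_i(x_i)$ and $g_i(z_i)=g_i(x_i)$ for all $i$. It contains $x$. Let $z$ be one of its vertices.

Build a bipartite graph $H$ with a node $(i,c)$ of capacity $s_{i,c}$ for every agent and category, and a node of capacity 1 for every item. Join $(i,c)$ to $o\in C_c$ when $z_i(o)>0$, and say that this edge belongs to $i$. We regard $z$ as a vector on the edges.

Let $V$ be the space of edge vectors $\delta$ that sum to zero at every node. An edge with $z_e=1$ is the only edge at its item, so $\delta_e=0$ for all $\delta\in V$. Hence, for small $\eta>0$, both $z\pm\eta\delta$ are fractional allocations with the same 0 and 1 entries as $z$. Since $z$ is a vertex, the $2n$ functionals $\delta\mapsto f_i(\delta_i)$ and $\delta\mapsto g_i(\delta_i)$ have no common nonzero root in $V$. They therefore span the dual space $V^*$.

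Choose a basis of $V^*$ among them. Each basis member is a linear combination of coordinate functionals $\delta\mapsto\delta_e$ of a single agent's edges. It can thus be replaced by one of those coordinates while keeping a basis. Replace all members in turn, and let $R$ be the resulting set of edges.

The set $R$ has at most two edges of each agent, and no nonzero $\delta\in V$ vanishes on $R$. Every $e\in R$ has $z_e<1$, because its coordinate functional is nonzero. A cycle in $H-R$, labeled alternately by $+1$ and $-1$, would give a nonzero $\delta\in V$ vanishing on $R$. So $H-R$ is a forest.

**Step 2: halving.** For an edge $e$ from agent $i$ to item $o$, let $a_e=(1,f_i(o),g_i(o))$. For an edge vector $y$, let $\alpha_i(y)=\sum y_ea_e$, summed over the edges of $i$.

For an integer $L$, let $y^L$ equal $\lfloor2^Lz\rfloor$ outside $R$ and 0 on $R$. Put $\rho^L=z-2^{-L}y^L\ge0$. Fix $L$ so large that $\rho^L$ has mass less than 2 on each agent's edges.

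We construct non-negative integer vectors $y^{L-1},\dots,y^0$ on $H-R$, such that the sum of $y^\ell$ at each node is at most $2^\ell$ times its capacity. The vector $y^L$ has this property.

Given $y^{\ell+1}$, call an edge *odd* if its entry is odd. At every node, pair up the odd edges, leaving at most one unpaired. Since $H-R$ is a forest, the pairs link the odd edges into paths. List the odd edges path after path, so that paired edges are consecutive. Apply Lemma 4.3 to their vectors $a_e$, partitioned by agent, to obtain $U$ and $\rho$. Set
$$y^\ell=\lfloor y^{\ell+1}/2\rfloor+\mathbf 1_U,\qquad \rho^\ell=2^{-\ell}\rho .$$
The set $U$ contains at most one edge of each pair. So a node with sum $S$ in $y^{\ell+1}$ has sum at most $\lceil S/2\rceil$ in $y^\ell$, and the capacity property is kept. Lemma 4.3 also gives
$$\alpha_i(2^{-\ell-1}y^{\ell+1})=\alpha_i(2^{-\ell}y^\ell)+\alpha_i(\rho^\ell),$$
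and $\rho^\ell$ has mass at most $3\cdot2^{-\ell}$ on each agent's edges.

**Step 3: the bundles.** The vector $y^0$ is integral and respects all node capacities, so it describes disjoint bundles $K_i\in X_i$. An edge with $z_e=1$ has $y^\ell_e=2^\ell$ throughout, so it is kept. Let $\rho_i$ be the restriction of $\sum_{\ell=0}^L\rho^\ell$ to the edges of $i$. Then (a) holds.

Summing the equations of Step 2 gives
$$\alpha_i(y^0)+\alpha_i(\rho_i)=\alpha_i(z)=(m_i,f_i(x_i),g_i(x_i)).$$
This proves (c) and $|\rho_i|=m_i-|K_i|$. Finally, $|\rho_i|<2+3\sum_{\ell\ge0}2^{-\ell}=8$. Since $|\rho_i|$ is an integer, it is at most 7. ∎

### 4.4 The Construction for Any Number of Agents

We return to the equilibrium $w,p,x$ of Lemma 4.2. For each agent $i$, scan the support of $x_i$ in order of decreasing price, and mark the first $\min\{7,m_i\}$ units of quantity. Let $\beta_i(o)\in[0,1]$ be the marked fraction of $x_i(o)$, with $\beta_i(o)=0$ outside the support. At most one item has $0<\beta_i(o)<1$. Put $\gamma_i(o)=(1-\beta_i(o))\,p(o)$. Then
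$$\beta_i(x_i)=\min\{7,m_i\},\qquad\gamma_i(x_i)=\operatorname{tr}(x_i,p).$$

> **Construction 1.**
>
> 1. Take $w,p,x$ from Lemma 4.2.
> 2. Apply Lemma 4.4 with $f_i=\beta_i$ and $g_i=\gamma_i$. Call $K_i$ the *core* of agent $i$.
> 3. In each category, give the items outside the cores arbitrarily to agents with unused capacity. Let $A_i\supseteq K_i$ be the resulting bundles.

Step 3 is possible because, in each category, the number of leftover items equals the unused capacity. Thus $A$ is feasible, and
$$|A_i\setminus K_i|=\sum_c\big(s_{i,c}-|K_i\cap C_c|\big)\le7. \tag{4}$$

The next two lemmas control the price and the surplus of a core.

**Lemma 4.5.** *For every agent $i$:*

*(a) there is a set $B_i\subseteq K_i$ with $|B_i|\le7$ and $p(K_i\setminus B_i)\le1$;*

*(b) $p(K_i)\ge\operatorname{tr}(x_i,p)$.*

*Proof.* (a) Let $B_i=\{o\in K_i:\beta_i(o)>0\}$. Since $\rho_i\ge0$, we have $\beta_i(K_i)\le\beta_i(x_i)\le7$. At most one item of $B_i$ has $\beta_i(o)<1$, so $|B_i|\le7$. Similarly,
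$$p(K_i\setminus B_i)\le\gamma_i(K_i)\le\gamma_i(x_i)=\operatorname{tr}(x_i,p)\le1.$$

(b) If $m_i\le7$, the trimmed spending is zero. Otherwise, let $\tau$ be the lowest price of an item with $\beta_i(o)>0$, and let $\pi=\tau\beta_i+\gamma_i$. On the support of $x_i$ we have $\pi(o)=\min\{p(o),\tau\}$. Therefore
$$p(K_i)\ge\pi(K_i)=\pi(x_i)-\pi(\rho_i)\ge\big(7\tau+\operatorname{tr}(x_i,p)\big)-7\tau. \qquad ∎$$

**Lemma 4.6.** *Let $T\subseteq\bigcup_jK_j$ satisfy $|T\cap C_c|\le|K_i\cap C_c|$ for all $c$. Then $\sigma_i(T)\le\sigma_i(K_i)$.*

*Proof.* Categories with $s_{i,c}=0$ meet neither set. Fix any other category $C_c$. An item of $T\setminus K_i$ in this category lies in another agent's core. It therefore has $x_i(o)<1$, and by (3) its surplus is at most $\lambda_{i,c}$. The items of $K_i\setminus T$ in this category are at least as many. By (1) and (3), each has surplus at least $\lambda_{i,c}\ge0$. Summing over the categories proves the claim. ∎

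**Theorem 4.7.** *Every goods instance, with any number of agents and arbitrary agent-specific capacities, has a feasible allocation $A$ such that:*

*(i) $A$ is FEF21;*

*(ii) $A$ is 14-PO;*

*(iii) one can delete at most seven items from each bundle, and lower each agent's capacities by at most seven in total, so that the remaining allocation is feasible and PO in the resulting instance.*

*Proof.* Let $A$ be the output of Construction 1.

(i) Let $T\subseteq A_j$ be feasible for $i$. Remove from $T$ the items of $A_j\setminus K_j$ and those of $B_j$. These are at most 14 items. The remaining set has at most $s_{i,c}$ items in each category. By (4), removing at most seven more items gives a set $T'\subseteq K_j\setminus B_j$ with $|T'\cap C_c|\le|K_i\cap C_c|$ for all $c$. Lemmas 4.5 and 4.6 yield
$$w_i\big(u_i(T')-u_i(K_i)\big)=\big(\sigma_i(T')-\sigma_i(K_i)\big)+\big(p(T')-p(K_i)\big)\le1-\operatorname{tr}(x_i,p). \tag{5}$$

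If $\operatorname{tr}(x_i,p)=1$, then $u_i(T')\le u_i(K_i)$. Otherwise, the right side of (5) is at most 1, and Lemma 4.2(c) gives the same conclusion. Hence $u_i(T')\le u_i(A_i)$, and $|T\setminus T'|\le21$.

(ii) The vectors $x_i$ and $K_i$ differ only on items with $0<x_i(o)<1$. By (3), such an item in $C_c$ has surplus exactly $\lambda_{i,c}$. Using (1) and (4),
$$\sigma_i(x_i)-\sigma_i(K_i)=\sum_{c:\,s_{i,c}>0}\lambda_{i,c}\big(s_{i,c}-|K_i\cap C_c|\big)\le7w_i\Delta_i .$$
By Lemma 4.5(b) and (1),
$$p(x_i)-p(K_i)\le p(x_i)-\operatorname{tr}(x_i,p)\le7w_i\Delta_i .$$
Adding these inequalities and dividing by $w_i$ gives
$$u_i(x_i)\le u_i(K_i)+14\Delta_i\le u_i(A_i)+14\Delta_i.$$
A fractional allocation violating 14-PO would therefore Pareto-dominate $x$. This contradicts (2).

(iii) Keep only the cores, and set the capacity of $i$ in $C_c$ to $|K_i\cap C_c|$. By (4), the changes are within the stated bounds. Let $(T_1,\dots,T_n)$ be any feasible allocation of the smaller instance. Lemma 4.6 gives $\sigma_i(T_i)\le\sigma_i(K_i)$ for all $i$. The prices cancel when we sum, so
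$$\sum_iw_iu_i(T_i)\le\sum_iw_iu_i(K_i).$$
Hence the cores form a PO allocation. This remains true when the dummies are deleted and the new capacities are kept, since any feasible reallocation extends to the dummies in the cores. ∎

### 4.5 Goods and Chores

**Corollary 4.8.** *Every instance with common capacities and arbitrary real utilities has a feasible 14-PO allocation $A$ such that*
$$u_i(A_j)-u_i(A_i)\le21\Delta_i\qquad\text{for all }i,j\in N.$$

*Proof.* Add dummies as in Section 4.1. For $o\in C_c$, define
$$u_i'(o)=u_i(o)-\min_{o'\in C_c}u_i(o')\in[0,\Delta_i].$$
Apply Theorem 4.7 to the goods instance $u'$. In a feasible or fractional allocation, all bundles contain the same fixed quantity of each category. So $u_i-u_i'$ takes one constant value on all these bundles, and utility differences are unchanged. This gives 14-PO. Since $A_j$ is feasible for $i$, taking $T=A_j$ in FEF21 bounds the envy by $21\Delta_i$. ∎

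### 4.6 Matroid Constraints

Now let the feasible bundles of agent $i$ be the independent sets of a matroid $\mathcal M_i$ on $M$, and let $X_i$ be their convex hull. A matroid is *strongly base-orderable* if any two bases $B,B'$ admit a bijection $\phi:B\to B'$ such that $(B\setminus Y)\cup\phi(Y)$ is a base for every $Y\subseteq B$. Partition, laminar and transversal matroids have this property.

In this setting, bounded envy may require leaving goods unallocated, as a replication of Example 2 in [12] shows. Suppose that the goods come in pairs, one valuable and one worthless. Alice can hold one good from each pair, and Bob can hold only the valuable goods. The only complete allocation gives Bob all the valuable goods. We therefore allow partial allocations, also among the fractional allocations in Definition 3.2.

**Theorem 4.9.** *For additive goods and agent-specific strongly base-orderable matroids, there is a feasible partial allocation that is FEF14 and 14-PO.*

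The proof is in Appendix A.

## 5 Conclusion and Future Work

For goods under agent-specific category capacities, all items can be allocated while both the feasible envy and the efficiency loss stay within a constant number of goods. Several questions remain.

### 5.1 Stronger Fairness

The main question is whether a complete FEF1 allocation always exists, even without any efficiency requirement. Our argument pays separately for leftover items, expensive items and empty places, so a better rounding lemma alone would not settle it.

We also do not obtain a constant under the stronger definition of [12] when positive capacities differ. For chores, we bound the amount of envy, but not the number of items whose removal ends it.

### 5.2 Computation

Construction 1 uses both a fixed-point theorem and the Hobby–Rice theorem. We do not know whether a complete FEF$r$ allocation, for some absolute constant $r$, can be found in polynomial time.

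## Appendix A: A Complete Proof of Theorem 4.9

Write $P(\mathcal M)$ for the independent-set polytope of a matroid $\mathcal M$. We use four standard facts [7, 20].

- Strongly base-orderable matroids are closed under minors, direct sums and truncation.
- For any weights, the maximum-weight bases of a matroid are the bases of a direct sum of its minors.
- For a positive integer $q$, an integer vector in $qP(\mathcal M)$ is a sum of $q$ independent sets.
- Let $z$ lie in the base polytope, and call a set $S$ *tight* if $z(S)$ equals its rank. Take a maximal chain $\emptyset=S_0\subset\dots\subset S_d$ of tight sets, and call the sets $S_t\setminus S_{t-1}$ *blocks*. Every tight set is a union of blocks. On each block, $z$ lies in the base polytope of the minor $(\mathcal M|S_t)/S_{t-1}$. A union of independent sets, one from each of these minors, is independent in $\mathcal M$.

The following lemma replaces the arbitrary pairing of odd edges in Lemma 4.4.

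**Lemma A.1.** *Let $\mathcal M$ be strongly base-orderable, let $q$ be a positive integer, and let $y\in2qP(\mathcal M)$ be integral. There are disjoint pairs of elements with odd entries such that*
$$\lfloor y/2\rfloor+\mathbf 1_U\in qP(\mathcal M)$$
*for every set $U$ of elements with odd entries that contains at most one member of each pair.*

*Proof.* Write $y$ as a sum of independent sets $J_1,\dots,J_{2q}$. We build a multigraph whose nodes include the elements.

For each $t\in[q]$, extend $J_{2t-1}$ and $J_{2t}$ to bases $B$ and $B'$, and take a bijection $\phi:B\to B'$ as in the definition. For each $b\in B$, add an edge with ends $b$ and $\phi(b)$. Replace the first end by a new node if $b\notin J_{2t-1}$, and the second by a new node if $\phi(b)\notin J_{2t}$. Every element $e$ now has degree $y_e$, counting loops twice.

Under any orientation, the heads of the edges of group $t$, apart from new nodes, are distinct elements of a base $(B\setminus Y)\cup\phi(Y)$. So the vector of in-degrees of the elements lies in $qP(\mathcal M)$.

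Decompose the multigraph into closed and open trails, so that each odd-degree node is an end of exactly one open trail and there are no other ends. Pair two elements if they are the ends of the same trail. Given $U$, orient each trail consistently, toward its end in $U$ if it has one. The in-degree vector is then at least $\lfloor y/2\rfloor+\mathbf 1_U$. The claim follows because $P(\mathcal M)$ is downward closed. ∎

*Proof of Theorem 4.9.*

**The market.** Use the game of Lemma 4.2 with $X_i=P(\mathcal M_i)$, omitting the final distribution of unsold items. This gives (a)–(c) of that lemma, and (1). No item is oversold, and every item with a positive price is fully sold. Thus $x$ maximizes the weighted sum of utilities over partial fractional allocations: in (2), the first equality becomes "$\le$".

Let $m_i$ be the rank of $\mathcal M_i$. Give agent $i$ a private supply of $m_i$ dummies, with utility and price zero. Add them to $\mathcal M_i$ as a free matroid, and truncate back to rank $m_i$. Pad $x_i$ with dummies so that $|x_i|=m_i$. It still maximizes $\sigma_i$, and its trimmed spending is unchanged.

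Let $\mathcal N_i$ be the matroid on the support of $x_i$ whose bases are the $\sigma_i$-maximal bases contained in that support. It is strongly base-orderable, and $x_i$ lies in its base polytope.

**The rounding.** Define $\beta_i$ and $\gamma_i$ as in Section 4.4. Take a vertex $z$ of the polytope in which each $z_i$ lies in the base polytope of $\mathcal N_i$, no item is oversold, and $\beta_i(z_i)=\beta_i(x_i)$ and $\gamma_i(z_i)=\gamma_i(x_i)$. Restrict each $\mathcal N_i$ to the support of $z_i$, and split this support into blocks.

Form the graph $H$ of Lemma 4.4, with the blocks in place of the nodes $(i,c)$. An edge vector that sums to zero at every node preserves all tight rank constraints and all item totals. So Step 1 applies and gives a set $R$ for which $H-R$ is a forest. As before, $R$ has at most two edges per agent, each with $z_e<1$.

In Step 2, maintain that the restriction of $y^\ell$ to each block lies in $2^\ell$ times the independent-set polytope of its minor. Pair the odd edges at each block by Lemma A.1, and at each item as before. The pairs again form paths, and the calculation is unchanged. We obtain disjoint bundles $K_i$, independent in $\mathcal N_i$, and vectors $\rho_i\ge0$ on the support of $x_i$, satisfying Lemma 4.4(b) and (c). Hence Lemma 4.5 holds.

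**Fairness.** Extend $K_i$ to a base $D_i$ of $\mathcal N_i$, and let $Z_i=D_i\setminus K_i$. Then $|Z_i|\le7$.

Let $T\subseteq K_j$ be a set of original goods that is feasible for $i$. Augment $Z_i$ from $T\setminus B_j$ in the padded matroid of $i$. This gives a set $T'\subseteq T\setminus B_j$, disjoint from $Z_i$, such that $Z_i\cup T'$ is independent and $|T'|\ge|T\setminus B_j|-7$. Since $D_i$ maximizes $\sigma_i$,
$$\sigma_i(T')\le\sigma_i(D_i)-\sigma_i(Z_i)=\sigma_i(K_i).$$
Thus (5) holds, and $u_i(T')\le u_i(K_i)$ follows as before. Here $|T\setminus T'|\le14$.

**Efficiency.** By (1), $\sigma_i(x_i)-\sigma_i(K_i)=\sigma_i(Z_i)\le7w_i\Delta_i$. As before, $p(x_i)-p(K_i)\le7w_i\Delta_i$. So $u_i(x_i)\le u_i(K_i)+14\Delta_i$. Since $x$ maximizes a positively weighted sum of utilities, $(K_1,\dots,K_n)$ is 14-PO. Deleting the dummies completes the proof. ∎
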